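# A Short Proof of the PAC-Bayesian Counterfactual Risk Bounds for Stochastic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Mazoure, McCracken, Venuto and Durand bound the risk of a contextual bandit policy in terms of its clipped importance sampling estimate. They give Kullback-Leibler, Bernstein and Azuma-Hoeffding bounds, each imported from a different PAC-Bayesian theorem. This work proves all three in about a page, on a single event, from the scalar inequalities of Hoeffding and Bernstein and a change of measure. The proof needs no reduction to Bernoulli variables, no Pinsker inequality, no Legendre transform and no union bound over a parameter grid. It also replaces $n+1$ by $2\sqrt n$ in the first bound and removes the iterated logarithm from the variance-dependent bound. The printed theorem differs from what its authors' appendix derives, and one printed line is false. We prove the derived version and settle each discrepancy.

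**Keywords:** contextual bandits, PAC-Bayes, off-policy evaluation

## 1 Introduction

A log of past decisions records the rewards of the chosen actions and of no others. To assess a new policy from such a log, one reweights the observed rewards and usually clips the weights to limit their variance. If the new policy is itself selected using the log, the error of this estimate must be controlled for all candidates at once.

Swaminathan and Joachims (2015) obtained such control from covering numbers, and London and Sandler (2019) from PAC-Bayesian analysis. Wang et al. (2019) added three bounds by applying the PAC-Bayes-KL inequality (Seeger, 2002) and the PAC-Bayesian Bernstein and Azuma-Hoeffding inequalities (Seldin et al., 2012). Almost all the work in their proof lies inside these three theorems. The present work dispenses with them. Every inequality we use beyond those of Jensen, Markov and Cauchy-Schwarz is proved below.

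## 2 Contextual bandits

Let $\mathcal X$ be a context space and $\mathcal K$ a finite action set. In each round, a context $x$ and a reward function $\rho:\mathcal X\times\mathcal K\to[0,1]$ are drawn from a distribution $\mathcal D$. A policy $\pi$ sees only $x$, plays $k$ with probability $\pi(x,k)$, and receives $\rho(x,k)$. Its expected reward and counterfactual risk are

$$G(\pi)=\mathbb E_{(x,\rho)\sim\mathcal D}\sum_{k}\pi(x,k)\rho(x,k),\qquad R(\pi)=1-G(\pi).$$

## 3 Off-policy evaluation

The data are $n$ records $(x_i,k_i,y_i)$, with $y_i=\rho_i(x_i,k_i)$, collected by a logging policy $\pi_0$. The sampling model is that of Wang et al. (2019).

**Assumption 1** (Fixed logging policy)**.** The pairs $(x_i,\rho_i)$ are independent draws from $\mathcal D$. Given these pairs, the actions $k_i\sim\pi_0(x_i,\cdot)$ are drawn independently.

**Clipped importance sampling.** Fix a clipping level $p=p_{\min}\in(0,1)$. The risk is estimated by

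$$\hat R_{\rm CIS}(\pi)=1-\frac1n\sum_{i=1}^n\frac{\pi(x_i,k_i)\,y_i}{\max\{\pi_0(x_i,k_i),p\}}.\tag{1}$$

## 4 PAC-Bayesian Counterfactual Risk Minimization

Let $\mathcal H$ be a space of maps $h:\mathcal X\to\mathcal K$, with $(h,x)\mapsto h(x)$ measurable. A distribution $\mathbb Q$ on $\mathcal H$ induces the policy $\pi_{\mathbb Q}(x,k)=\mathbb Q\{h:h(x)=k\}$. Fix a prior $\mathbb P$, and write $\mathrm{KL}=\mathrm{KL}(\mathbb Q\|\mathbb P)$ and $\langle\mathbb Q,f\rangle=\mathbb E_{h\sim\mathbb Q}f(h)$. We consider only posteriors with $\mathrm{KL}<\infty$, since the bounds are otherwise vacuous. Define

$$Y_i(h)=\frac{\mathbb I\{h(x_i)=k_i\}\,y_i}{\max\{\pi_0(x_i,k_i),p\}},\qquad \sigma_{\mathbb Q}^2=\langle\mathbb Q,\operatorname{Var}Y_1\rangle,\qquad \Delta(\mathbb Q)=R(\pi_{\mathbb Q})-\hat R_{\rm CIS}(\pi_{\mathbb Q}).\tag{2}$$

Equation numbers prefixed by W refer to Wang et al. (2019). Their Bernstein bound has two cases, separated by condition (W17), which reads

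$$L_v:=\mathrm{KL}+\ln\frac{2v}{\delta}\;\le\;(e-2)\,np^2\sigma_{\mathbb Q}^2.\tag{3}$$

Here $v\ge1$ is the size of a parameter grid. It is of order $\ln n$ for fixed $\delta$.

**Theorem 4.1** (Wang et al., 2019, Theorem 4.2, as derived in their Appendix B)**.** *Let $n\ge1$, $\delta\in(0,1)$ and $\pi_0=\pi_{\mathbb P}$. With probability at least $1-\delta$, every $\mathbb Q$ satisfies*

$$\textit{(KL)}\qquad\Delta(\mathbb Q)\le\frac1p\sqrt{\frac{\mathrm{KL}+\ln\frac{n+1}{\delta}}{2n}},\tag{4}$$

$$\textit{(Bernstein)}\qquad\Delta(\mathbb Q)\le O\Bigg(\sqrt{\frac{\mathrm{KL}+\ln\frac1\delta}{np}}\Bigg)\quad\textit{if (3) holds},\tag{5}$$

$$\Delta(\mathbb Q)\le O\Big(\frac{L_v}{np}\Big)\quad\textit{otherwise},\tag{6}$$

$$\textit{(Azuma-Hoeffding)}\qquad\Delta(\mathbb Q)\le O\Bigg(\frac1p\sqrt{\frac{\mathrm{KL}+\ln\frac2\delta}{n}}\Bigg).\tag{7}$$

As in their derivation, the $O(\cdot)$ in (5) absorbs a constant inside the logarithm, so it is read with $\delta$ bounded away from 1.

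**Note 1.** Bounds (4)–(7) correspond to (W28), (W33), (W34) and (W29). The printed theorem (W5)–(W8) contains (4) unchanged, but departs from the other three:

- it exchanges the two Bernstein cases;
- it omits $1/p$ and $v$ from the $1/n$ rate;
- it has $\sqrt{(p^2\mathrm{KL}+\ln(2/\delta))/n}$ in place of the rate in (7).

Appendix A shows that (W6) is false as printed, and that (W7) and (W8) are false with absolute constants. If their constants may depend on $p$, then (W7) and (W8) follow from our result.

### 4.1 Proposed result

**Theorem 4.2.** *Let $n\ge1$ and $\delta\in(0,1)$. Fix any logging policy $\pi_0$ and any prior $\mathbb P$, and put $L=\mathrm{KL}+\ln(80/\delta)$. Then $\sigma_{\mathbb Q}^2\le1/p$ for every $\mathbb Q$. On one event of probability at least $1-\delta$, every $\mathbb Q$ satisfies*

$$\textit{(KL)}\qquad\Delta(\mathbb Q)\le\frac1p\sqrt{\frac{\mathrm{KL}+\ln\frac{2\sqrt n}{\delta}}{2n}},\tag{8}$$

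$$\textit{(Bernstein)}\qquad\Delta(\mathbb Q)\le2\sqrt{\frac{\sigma_{\mathbb Q}^2L}{n}}+\frac{4L}{3np},\tag{9}$$

$$\textit{(Azuma-Hoeffding)}\qquad\Delta(\mathbb Q)\le\frac2p\sqrt{\frac Ln}.\tag{10}$$

*In particular, Theorem 4.1 holds. For every $v\ge1$, the right side of (9) is at most $6\sqrt{L/(np)}$ if (3) holds, and at most $16L_v/(np)$ otherwise.*

### 4.2 Outline of proof

Let $d(h)$ be the empirical mean of the $[0,1]$-valued variables $pY_i(h)$ minus their expectation, and let $w(h)$ be their variance. Clipping can only lower the expected reward estimate, so $p\Delta(\mathbb Q)\le\langle\mathbb Q,d\rangle$. Put $d_+=\max\{d,0\}$ and

$$T=\frac{nd_+^2}{2w+2d_+/3},\qquad U=\int_0^1\big\langle\mathbb P,e^{4nad-2na^2}\big\rangle\,\mathrm da,\qquad W=\big\langle\mathbb P,e^{T/2}\big\rangle,\tag{11}$$

with $T=0$ when $d_+=0$. The scalar inequalities give $\mathbb EU\le1$ and $\mathbb EW\le2$. Neither $U$ nor $W$ depends on $\mathbb Q$, and one application of Markov's inequality controls both.

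After a change of measure, the integrand of $U$ is bounded below by a Gaussian curve centred at $a=\langle\mathbb Q,d\rangle$. Integrating over a window of length $1/\sqrt n$ gives (8). The bound on $W$ gives $\langle\mathbb Q,T\rangle\le2L$, and Cauchy-Schwarz turns this into one quadratic inequality that contains both (9) and (10). Appendix B gives every step.

### 4.3 Discussion

The simplest earlier route we know combines the PAC-Bayes-KL inequality for (4) with the tail method of Casado et al. (2024) for (5)–(7). We compare with that route and with the original one.

- **KL bound.** The proof behind (4) compares bounded variables with Bernoulli variables, bounds a binomial exponential moment, uses joint convexity of the binary relative entropy, and applies Pinsker's inequality (Seldin et al., 2012). The one-line window estimate (16) replaces all four steps. To reach $2\sqrt n$, that route also needs Stirling's formula and a numerical check for $n<8$ (Maurer, 2004; Germain et al., 2015). The elementary tail argument of McAllester (2003), presented in Audibert (2010, Appendix B), falls short of (4): it has $\ln(2n/\delta)$ in the numerator and $2n-1$ in the denominator.

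- **Bernstein bound.** Seldin et al. (2012) prove a bound for a fixed parameter, take a union bound over a geometric grid, and round the best parameter to the grid. This is the origin of $v$. Casado et al. (2024) avoid the grid by averaging cumulant generating functions over the posterior and inverting a Legendre transform, which leaves a parameter to optimize. Their stated bound contains $\ln(n/\delta)$. Here one use of Cauchy-Schwarz performs the averaging, and no parameter remains.

- **Azuma-Hoeffding bound.** The original route needs a second grid. Here (10) is read off the same quadratic inequality as (9).

The underlying devices are not new. Integrating a tail bound before changing measure is due to McAllester (2003). Casado et al. (2024) apply this idea with hypothesis-dependent rate functions. Their work is the closest to our treatment of $W$, and their argument, run with exponent $1/2$, would also give a bound of the form (9). Averaging over the exponential parameter is the method of mixtures (Robbins, 1970), used in PAC-Bayesian analysis by Balsubramani (2015) and Chugg et al. (2023), among others. A Gaussian mixture shrinks the coefficient $2n$ that (4) requires, whereas the uniform mixture in $U$ keeps it.

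The reduction to $[0,1]$-valued variables is that of London and Sandler (2019), and (8) taken alone follows from it and Maurer's bound. Lugosi and Neu (2023) obtain a bound of the order of (10) from online learning. Jang et al. (2023) obtain several bounds on a common event from a betting regret bound, each with a $\ln n$ term. Our contribution is the shorter derivation.

The constants in (9) and (10) are not optimized. The theorems of Seldin et al. (2012) also cover general martingales, which Theorem 4.1 does not require and which we do not treat.

## 5 Conclusion

The three counterfactual risk bounds follow from two exponential moments and one application of Markov's inequality. They hold together, with explicit constants, whether or not the prior induces the logging policy. The treatment of $W$ uses the fact that $w(h)$ is deterministic. Adaptive logging policies, whose conditional variances are random, would need a further argument.

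## A Appendix

The two lemmas below are textbook facts (Boucheron et al., 2013). Their standard proofs are included so that the whole argument is visible.

**Lemma A.1** (Hoeffding, Bernstein)**.** *Let $X_1,\dots,X_n$ be i.i.d. in $[0,1]$ with variance $w$, and let $d=\frac1n\sum_iX_i-\mathbb EX_1$. For $\lambda\ge0$ and $t>0$,*

$$\mathbb Ee^{\lambda nd}\le e^{n\lambda^2/8},\qquad\Pr(d\ge t)\le\exp\Big(-\frac{nt^2}{2w+2t/3}\Big).\tag{12}$$

*Proof.* Assume $w>0$, as otherwise $d=0$ almost surely. Let $Z=X_1-\mathbb EX_1$ and $\psi(\lambda)=\ln\mathbb Ee^{\lambda Z}$. Then $\mathbb Ee^{\lambda nd}=e^{n\psi(\lambda)}$ and $\psi(0)=\psi'(0)=0$.

The derivative $\psi''(\lambda)$ is the variance of $Z$ under the law tilted by $e^{\lambda Z}$. It is at most $1/4$, because $Z$ lies in an interval of length 1. It is also at most $\mathbb E[Z^2e^{\lambda Z}]/\mathbb Ee^{\lambda Z}\le we^\lambda$, because $Z\le1$ and $\mathbb Ee^{\lambda Z}\ge1$. Integrating twice gives $\psi(\lambda)\le\lambda^2/8$ and, since $j!\ge2\cdot3^{j-2}$ for $j\ge2$,

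$$\psi(\lambda)\le w(e^\lambda-1-\lambda)\le\frac{w\lambda^2}{2(1-\lambda/3)}\qquad(\lambda<3).$$

At $\lambda=t/(w+t/3)$ the right side equals $\lambda t/2$. Hence $\Pr(d\ge t)\le e^{n\psi(\lambda)-n\lambda t}\le e^{-n\lambda t/2}$. $\square$

**Lemma A.2** (Donsker-Varadhan change of measure)**.** *For bounded measurable $\phi:\mathcal H\to\mathbb R$,*

$$\langle\mathbb P,e^\phi\rangle\ge e^{\langle\mathbb Q,\phi\rangle-\mathrm{KL}}.\tag{13}$$

*Proof.* With $q=\mathrm d\mathbb Q/\mathrm d\mathbb P$, we have $\langle\mathbb P,e^\phi\rangle\ge\langle\mathbb Q,e^{\phi-\ln q}\rangle$. Apply Jensen's inequality. $\square$

**The printed bounds.** The rest of this appendix justifies Note 1 and is not used in the proof of Theorem 4.2. The three printed claims bound $\Delta(\mathbb Q)$ by

- (W6): $O\big((\mathrm{KL}+\ln\frac1\delta)/n\big)$ if (3) holds;
- (W7): $O\big(\sqrt{(\mathrm{KL}+\ln\frac1\delta)/(np)}\big)$ if (3) fails;
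- (W8): $O\big(\sqrt{(p^2\mathrm{KL}+\ln\frac2\delta)/n}\big)$.

If constants may depend on $p$, then (10) implies (W7), since $\frac2p\sqrt{L/n}=\frac2{\sqrt p}\sqrt{L/(np)}$. It also implies (W8), since $L\le7p^{-2}(p^2\mathrm{KL}+\ln\frac2\delta)$.

For the negative statements, take one context and two actions, both with reward 1. Let $h_1,h_2$ be the two constant hypotheses, let $\mathbb P(h_1)=p$ and $\pi_0=\pi_{\mathbb P}$, and let $\mathbb Q$ be the point mass at $h_1$. Then

$$\mathrm{KL}=\ln\frac1p,\qquad\sigma_{\mathbb Q}^2=\frac{1-p}{p},\qquad\Delta(\mathbb Q)=\frac B{np}-1,\quad B\sim\mathrm{Bin}(n,p).$$

1. Fix $p$ and $\delta=0.1$. Condition (3) holds for large $n$. By the central limit theorem, $\Pr(\Delta(\mathbb Q)>\sigma_{\mathbb Q}/\sqrt n)\to0.158\ldots>\delta$. So (W6) fails for every constant independent of $n$.

2. By the same limit, (W8) with an absolute constant $C$ would force $(1-p)/p\le C^2(p^2\ln\frac1p+\ln20)$. This is false for small $p$.

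3. Take $p=n^{-2}$ and $\delta=1/(4n)$, with $n$ large. Condition (3) fails, as its right side is below $1/n$. With probability at least $1-e^{-1/n}>\delta$ we have $B\ge1$, and then $\Delta(\mathbb Q)\ge n-1$. With an absolute constant, (W7) would give $O(\sqrt{n\ln n})$. This example also shows that the factor $1/p$ cannot be deleted from (6).

Finally, $v$ cannot be deleted from (6) while it remains in (3). Take a single action, $p=1/2$, $\delta=0.1$, and rewards $\frac12\pm\sqrt{(\ln v)/n}$ with equal probability. Then $\mathrm{KL}=0$ and (3) fails. Yet $\Pr(n\Delta>\sqrt{\ln v})\to0.158\ldots$, and $v\to\infty$.

## B Detailed proof of Theorem 4.2

*Proof.* For each $h$, the variables $X_i(h)=pY_i(h)$ are i.i.d. in $[0,1]$. Define $d(h)$ and $w(h)$ from them as in Lemma A.1, and $T,U,W$ by (11). Averaging over the logged action gives

$$\mathbb EY_1(h)=\mathbb E\Big[\frac{\pi_0(x,h(x))}{\max\{\pi_0(x,h(x)),p\}}\,\rho(x,h(x))\Big]\le G(h)\le1.$$

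Thus $w\le\mathbb EX_1^2\le\mathbb EX_1\le p$, so $\sigma_{\mathbb Q}^2=\langle\mathbb Q,w\rangle/p^2\le1/p$. By linearity in $\mathbb Q$,

$$p\,\Delta(\mathbb Q)=p\,\Big\langle\mathbb Q,\frac1n\sum_iY_i-G\Big\rangle\le\langle\mathbb Q,d\rangle\le\langle\mathbb Q,d_+\rangle\le1.\tag{14}$$

**The event.** The first inequality of (12) with $\lambda=4a$, together with Tonelli's theorem, gives $\mathbb EU\le1$. The map $t\mapsto nt^2/(2w+2t/3)$ is an increasing bijection of $(0,\infty)$, so the second inequality of (12) says that $\Pr(T(h)\ge u)\le e^{-u}$ for $u>0$. Hence

$$\mathbb Ee^{T(h)/2}\le1+\int_0^\infty\tfrac12e^{u/2}e^{-u}\,\mathrm du=2,$$

and $\mathbb EW\le2$. Apply Markov's inequality to $39U+W/2$, whose mean is at most 40. With probability at least $1-\delta$,

$$U\le\frac{40}{39\,\delta}\qquad\text{and}\qquad W\le\frac{80}{\delta}.\tag{15}$$

Fix a sample satisfying (15), and any $\mathbb Q$.

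**The KL bound.** Let $D=\langle\mathbb Q,d\rangle$. By (14) we may assume $D\in[0,1]$. Choose an interval $I\subseteq[0,1]$ of length $1/\sqrt n$ that contains $D$. The average of $(a-D)^2$ over $I$ is at most $|I|^2/3=1/(3n)$. Lemma A.2 for each $a$, followed by Jensen's inequality on $I$, gives

$$U\;\ge\;e^{2nD^2-\mathrm{KL}}\int_Ie^{-2n(a-D)^2}\,\mathrm da\;\ge\;\frac{e^{2nD^2-\mathrm{KL}}}{e^{2/3}\sqrt n}.\tag{16}$$

Since $e^{2/3}<39/20$, (15) yields $2nD^2\le\mathrm{KL}+\ln(2\sqrt n/\delta)$. With (14), this is (8).

**The Bernstein and Azuma-Hoeffding bounds.** Lemma A.2 and (15) give $\langle\mathbb Q,T\rangle\le2(\mathrm{KL}+\ln W)\le2L$. Let $M=\langle\mathbb Q,d_+\rangle$. Since $d_+=\sqrt{T/n}\,\sqrt{2w+2d_+/3}$, Cauchy-Schwarz gives

$$M^2\le\frac{4L}{n}\Big(\langle\mathbb Q,w\rangle+\frac M3\Big).\tag{17}$$

The bracket is at most $\frac14+\frac13<1$, so (14) gives (10). For $\alpha,\beta\ge0$, the inequality $M^2\le\alpha+\beta M$ implies $M\le\sqrt\alpha+\beta$. Applying this to (17), with $\langle\mathbb Q,w\rangle=p^2\sigma_{\mathbb Q}^2$, and using (14) gives (9).

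**Recovering Theorem 4.1.** Bound (4) follows from (8) because $2\sqrt n\le n+1$. As $80<2^7$, we have $L\le7(\mathrm{KL}+\ln\frac2\delta)\le7L_v$, so (7) follows from (10).

If (3) holds, then $\sigma_{\mathbb Q}^2\le1/p$ gives $L\le7(e-2)np\le9np$. Hence $L/(np)\le3\sqrt{L/(np)}$, and the right side of (9) is at most $6\sqrt{L/(np)}$. This is (5).

If (3) fails, then $\sigma_{\mathbb Q}^2<L_v/((e-2)np^2)$, and the right side of (9) is at most

$$\Big(2\sqrt{\frac7{e-2}}+\frac{28}3\Big)\frac{L_v}{np}\le\frac{16L_v}{np}.$$

This is (6). $\square$
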